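# Sequential Quadratic Programming Far from the Constraint Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a damped first-order Sequential Quadratic Programming (SQP) method converges to a second-order stationary point from almost every initial point, with no rank condition on the Jacobian at infeasible points. For analytic problems with proper constraints and a regular feasible set, the only obstruction is one explicit kind of singular point, which we call a trap. Convex programs with squared slacks have no traps, and neither do generic low-rank semidefinite programs. For up to $(1-\delta)n$ random polynomial constraints on the sphere in $\mathbb R^n$, the number of iterations does not depend on $n$. The analysis views SQP as a Riemannian gradient method for the constraint violation, on a manifold that remains smooth where the Jacobian loses rank.

## 1 Introduction

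We study the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathcal M=\{x\in\mathbb R^n: F(x)=0\},\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^m$ has Jacobian $J$ and $1\le m\le n$. Our question is what SQP does when it starts far from $\mathcal M$.

The main advantage of SQP over Riemannian methods is that it needs no feasible point. Its theory largely gives this advantage back. The step inverts $JJ^\top$, and global analyses assume that this matrix is uniformly nonsingular along the iterates, or on a whole sublevel set of $\|F\|$ [COR24, STMM23, SR26]. The first assumption cannot be checked in advance. The second fails even for the sphere once $\|F(x_0)\|\ge1$. Some assumption is needed, because Newton-type iterations can stall at singular points of well-posed problems [Pow70, WB00, BMN04].

Bai and Mei [BM18] analyzed first-order SQP near $\mathcal M$ by comparing it with Riemannian gradient descent. They noted that it does much better on the eigenvalue problem than their theory predicts. They asked for a theory far from the manifold, and for problem structures that give global convergence to minimizers. This paper addresses both questions.

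### 1.1 Contribution and related work

For a stepsize $\eta>0$, the SQP step is
$$\Delta(x)=\arg\min_u\Big\{\langle\nabla f(x),u\rangle+\tfrac1{2\eta}\|u\|^2:\ F(x)+J(x)u=0\Big\}.$$
We analyze the iteration with damping factors $\alpha_k\in(0,1]$, together with its continuous limit:
$$x_{k+1}=x_k+\alpha_k\Delta(x_k),\tag{2}$$
$$\dot x=\Delta(x).\tag{3}$$
The algorithm of [BM18] has $\alpha_k\equiv1$. Our results are as follows.

1. We determine how the flow (3) can end, with no constraint qualification along the path or at its limit (Theorem 1). Almost every bounded trajectory converges, and its limit is feasible or is a *trap* (Definition 1). All other infeasible singular points are avoided, however degenerate they are. Strict traps do capture open sets.
2. In the absence of traps, iteration (2) with a simple damping rule converges to a second-order stationary point from almost every start (Theorem 2 and Corollary 1). After finitely many steps it is the undamped algorithm of [BM18]. For convex programs and low-rank semidefinite programs this yields global optimality (Section 7).
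3. For random polynomial constraints we prove a quantitative version (Theorem 3). At every ratio $m/n<1$, the iterates stay well conditioned, and both the damping factor and the iteration count are independent of the dimension.

**Related work.** The flow (3) goes back to Yamashita [Yam80]. Its behavior under a full-rank assumption is studied in [SS00], and [GF26] surveys its history and its relation to landing methods. Under uniform full rank, the rate $k^{-1/4}$ of [BM18] has been improved to $k^{-1/2}$ [STMM23, COR24], and we do not claim that rate as new. Rank deficiency can also be handled by replacing the Newton step with a trust-region step [BCOR24]. The guarantee is then stationarity for the constraint violation. Chitour, Ji and Trélat [CJT25] give second-order conditions for lifting paths by the pseudoinverse in the presence of singularities, with no objective.

Applying Sard's theorem to $F/\|F\|$ is Smale's idea [Sma76]. For his square systems the resulting manifolds are curves, and a trajectory cannot go around a singular point on them. We use the extra dimensions available when $m<n$. Our saddle avoidance arguments follow [LSJR16, MB25], and our length estimates follow [Kur98, AMA05].

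Montanari and Subag study the equations of Theorem 3 with no objective. In [MS23] they find near-solutions by a purpose-built first-order implementation of Hessian descent. In [MS24], Hessian descent reaches Newton's region of quadratic convergence for $n-O(\sqrt{n\log n})$ equations, in polynomially many steps. Theorem 3(a) adapts their uniform negative curvature argument. Theorem 3(b) concerns the plain damped Newton step and rests on a volume estimate, in the spirit of [Aiz78].

**Paper organization.** Section 2 gives the assumptions and the geometry, and Section 3 states the results. Sections 4–6 prove them, and Section 7 gives examples. Two technical lemmas are proved in Appendix A.

### 1.2 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $A^\dagger$ for the pseudoinverse, and $\mathsf D$ for the derivative. For $\lambda\in\mathbb R^m$, let $H_\lambda=\sum_i\lambda_i\nabla^2F_i$. Let $\mathcal M_\varepsilon=\{\|F\|\le\varepsilon\}$. "Null" and "almost every" refer to Lebesgue measure. The positive constants $C$ and $c$ may change from line to line.

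## 2 Preliminaries

### 2.1 Assumptions

Let $\mathcal R=\{x:\operatorname{rank}J(x)=m\}$. The first assumption is in force throughout.

**Assumption 1 (Analyticity).** The functions $f$ and $F$ are real analytic on $\mathbb R^n$, and $\mathcal R\neq\emptyset$.

The complement of $\mathcal R$ is then null, since it is the zero set of $\det JJ^\top$. The second assumption is used only for the discrete algorithm.

**Assumption 2 (Feasible set).** Every $\mathcal M_\varepsilon$ is compact, and $\emptyset\ne\mathcal M\subset\mathcal R$.

By Sard's theorem, $\mathcal M\subset\mathcal R$ holds after almost every shift of the right-hand side.

**Definition 1 (Trap).** A point $z$ is a *trap* if $\operatorname{rank}J(z)=m-1$ and some $\lambda$ satisfies
$$J(z)^\top\lambda=0,\qquad\langle\lambda,F(z)\rangle>0,\qquad H_\lambda(z)\succeq0\ \text{ on }\ker J(z).$$
The trap is *strict* if $H_\lambda(z)\succ0$ on $\ker J(z)$.

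Let $\Omega$ be the set of $x_0$ for which no trap $z$ has $F(z)=tF(x_0)$ with $t\in(0,1]$. If there are no traps, then $\Omega=\mathbb R^n$.

### 2.2 Geometry at regular points

For $x\in\mathcal R$, let $\mathsf P_x$ be the orthogonal projection onto $\ker J(x)$, and let $\mathsf P_x^\perp=I-\mathsf P_x$. As in [BM18], put $\operatorname{grad}f=\mathsf P\nabla f$. Then
$$\Delta=-\eta\operatorname{grad}f-J^\dagger F,$$
and the two terms are orthogonal. A *trajectory* is a solution of (3) in $\mathcal R$, on its maximal interval $[0,\tau)$. Since $J\Delta=-F$,
$$F(x(t))=e^{-t}F(x_0).\tag{4}$$

A point $z\in\mathcal M\cap\mathcal R$ is *stationary* if $\operatorname{grad}f(z)=0$, that is, if $\nabla f(z)=J(z)^\top\mu$ for some $\mu$. The Riemannian Hessian $\operatorname{Hess}f(z)$ is then the form $\nabla^2f-H_\mu$ on $\ker J(z)$. If it is positive semidefinite, $z$ is *second-order stationary*.

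Differentiate $J\operatorname{grad}f=0$ at a stationary point. This shows that $I+\mathsf D\Delta(z)=\mathsf P_z-\eta\,\mathsf D\operatorname{grad}f(z)$ satisfies
$$\operatorname{range}(I+\mathsf D\Delta(z))\subset\ker J(z),\qquad \mathsf D\Delta(z)|_{\ker J(z)}=-\eta\operatorname{Hess}f(z).\tag{5}$$

### 2.3 Geometry at singular points

Off $\mathcal M$, define $h=\|F\|$ and $\nu=F/h$. By (4), a trajectory stays in one *leaf* $N_v=\nu^{-1}(v)$.

We have $\mathsf D\nu=h^{-1}(I-\nu\nu^\top)J$. Hence $\nu$ is a submersion into the unit sphere exactly on the open set
$$\mathcal D=\{x\notin\mathcal M:\ \operatorname{range}J(x)+\mathbb RF(x)=\mathbb R^m\}\ \supset\ \mathcal R\setminus\mathcal M.$$
Within $\mathcal D$, the leaves are analytic manifolds of dimension $n-m+1$. Their tangent spaces are $E_x=\{u:J(x)u\in\mathbb R\nu(x)\}$.

Let $\mathsf Q_x$ be the orthogonal projection onto $E_x$. Let $g=\mathsf Q\nabla h$ be the Riemannian gradient of $h$ on the leaves. Since $\nabla h=J^\top\nu$,
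$$Ju=\langle g,u\rangle\,\nu\quad(u\in E_x),\qquad\text{so}\qquad\ker J=E_x\cap g^\perp.\tag{6}$$
Thus $J$ has rank $m$ where $g\neq0$, and rank $m-1$ where $g=0$. In other words, the singular points in $\mathcal D$ are ordinary critical points of $h$ on smooth leaves.

### 2.4 Desingularized expression of the SQP step

Where $g\neq0$, equation (6) gives
$$J^\dagger F=\frac{h\,g}{\|g\|^2},\qquad\mathsf P=\mathsf Q-\frac{gg^\top}{\|g\|^2}.\tag{7}$$
Therefore $(\|g\|^2/h)\,\Delta=X$, where
$$X=-g-\frac\eta h\big(\|g\|^2\mathsf Q-gg^\top\big)\nabla f.\tag{8}$$
The field $X$ is analytic on all of $\mathcal D$ and tangent to the leaves. It satisfies $\langle\nabla h,X\rangle=-\|g\|^2$, so it vanishes exactly where $g$ does. The objective enters $X$ only at second order in $g$, which is why traps do not depend on $f$.

## 3 Main results

### 3.1 Global behavior of the flow

**Theorem 1 (Traps are the only obstruction).** Fix $\eta>0$. For almost every $x_0$, if the trajectory from $x_0$ is bounded, then it has finite length and its limit $z$ satisfies one of the following.

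- **(a)** $\tau<\infty$ and $z$ is a trap.
- **(b)** $\tau=\infty$, $z\in\mathcal M$, and $\int_0^\infty\|\operatorname{grad}f(x(t))\|\,dt<\infty$. If $z\in\mathcal R$, then $z$ is second-order stationary.

Conversely, every trajectory that starts close enough to a strict trap is bounded and has $\tau<\infty$.

**Remark.** For bounded trajectories, the absence of traps is thus sufficient for almost sure convergence to $\mathcal M$, and the absence of strict traps is necessary. The gap is the usual one between semidefinite and definite second-order conditions.

### 3.2 Global convergence of the algorithm

We damp only while the iterate is far from $\mathcal M$:
$$\alpha_k=\alpha\ \text{ if }\|F(x_k)\|>\varepsilon,\qquad\alpha_k=1\ \text{ otherwise}.\tag{9}$$

**Theorem 2 (Convergence from almost every start).** Under Assumption 2 there are $\varepsilon_\star,C>0$ such that the following holds whenever $0<\eta\le\varepsilon\le\varepsilon_\star$. There is an open set $\mathcal G$ that contains almost every point of $\Omega$. For each compact $K\subset\mathcal G$ there is $\bar\alpha>0$ such that, for every $\alpha\in(0,\bar\alpha]$, iteration (2) with rule (9) has these properties.

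- **(a)** From every $x_0\in K$, each damped step satisfies
$$x_{k+1}\in\mathcal R,\qquad\|F(x_{k+1})\|\le(1-\alpha/2)\|F(x_k)\|.\tag{10}$$
The iterates enter $\mathcal M_\varepsilon$ at some step $k_0$, remain there, and converge to a stationary point. Moreover,
$$\sum_{k\ge k_0}\big(\eta\|\operatorname{grad}f(x_k)\|^2+\|F(x_k)\|\big)\le C.$$
- **(b)** From almost every $x_0\in K$, the limit is second-order stationary.

The value of $\bar\alpha$ need not be known.

**Corollary 1.** In the setting of Theorem 2, start with $\alpha=1/2$. Whenever a damped step violates (10), halve $\alpha$ and return to $x_0$. For almost every $x_0\in\Omega$, there are finitely many restarts, and the iterates converge to a second-order stationary point.

**Remark on damping.** Damping cannot be omitted. The function $F(x)=3x^5-10x^3+23x$ has $F'\ge8$, yet $\{-1,1\}$ is an attracting cycle of the undamped iteration.

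### 3.3 Dimension-free convergence for random constraints

Fix a degree $d\ge2$, and let $2\le m<n$. With independent standard Gaussian coefficients $G^i_{j_1\dots j_d}$, define
$$F_i(x)=\frac1{\sqrt n}\sum_{j_1,\dots,j_d}G^i_{j_1\dots j_d}\,x_{j_1}\cdots x_{j_d}\quad(i<m),\qquad F_m(x)=\|x\|^2-1.$$
Let $\pi$ be the uniform probability measure on the unit sphere $\mathbb S$. The sphere always contains singular points, for instance all critical points of $F_1|_{\mathbb S}$.

**Theorem 3 (Random constraints).**

**(a)** There is $A=A(d)$ with the following property. If $n-m\ge A\sqrt{n\log n}$, then with probability at least $1-2e^{-n}$, Assumption 2 holds and $\Omega$ contains the closed unit ball.

**(b)** Let $\delta,\varepsilon\in(0,1)$ and $0<\eta\le1/(4d+8)$. There are positive constants $T,\bar\alpha,\gamma,c,n_0$, depending only on $(d,\delta,\varepsilon,\eta)$, with the following property. If $n\ge n_0$ and $m\le(1-\delta)n$, then with probability at least $1-e^{-cn}$, the statement below holds for every $f$ with $\|\nabla f\|,\|\nabla^2f\|\le1$ on the ball of radius 2.

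For all $x_0\in\mathbb S$ outside a set of $\pi$-measure at most $e^{-cn}$, and every constant damping $\alpha_k\equiv\alpha\le\bar\alpha$, the iterates (2) satisfy
$$\sigma_{\min}(J(x_k))\ge\gamma\qquad\text{for all }k\le T/\alpha.$$
For one such $k$,
$$\operatorname{dist}(x_k,\mathcal M)\le\varepsilon,\qquad\|\operatorname{grad}f(x_k)\|\le\varepsilon,$$
and Newton's iteration $x\mapsto x-J^\dagger F$ from $x_k$ converges quadratically to a point of $\mathcal M$.

**Remark.** Part (b) proves the regularity along the iterates that other analyses assume. The objective may depend on the constraints. The range of ratios is optimal, since $\mathcal M$ is almost surely empty when $m>n$.

## 4 Proof of Theorem 1

### 4.1 Instability and length estimates

**Lemma 1.** If $z\in\mathcal D$ has $g(z)=0$ and is not a trap, then $\mathsf DX(z)$ has a positive eigenvalue.

*Proof.* Here $J(z)$ has rank $m-1$, and $\nu(z)\notin\operatorname{range}J(z)$. So there is $\lambda$ with $J(z)^\top\lambda=0$ and $\langle\lambda,\nu(z)\rangle=1$. On the leaf through $z$ we have $h=\langle\lambda,F\rangle$, and hence $g=\mathsf QJ^\top\lambda$. Differentiating along the leaf and using (8) gives
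$$\mathsf DX(z)u=-\mathsf Dg(z)u=-\mathsf Q_zH_\lambda(z)u,\qquad u\in E_z=\ker J(z).$$
Since $z$ is not a trap, the symmetric operator $\mathsf Q_zH_\lambda(z)$ on $E_z$ has a negative eigenvalue. ∎

The next lemma is a form of the center-stable manifold argument that allows singular maps. It is proved in Appendix A.1.

**Lemma 2.** Let $\Psi$ be $C^1$ near a fixed point $z$. Let $\Pi\ne0$ be the spectral projection of $\mathsf D\Psi(z)$ for the eigenvalues of modulus greater than 1. Given $\kappa>0$, every sufficiently small closed ball $B$ centered at $z$ has the following property.

Let $W$ be the set of points whose forward orbit stays in $B$. Let $\Phi$ be a $C^1$ map from an open subset of $\mathbb R^n$ to $\mathbb R^n$. Suppose that for each $y\in\Phi^{-1}(W)$, the range of $\mathsf D\Phi(y)$ contains a vector $w$ with $\|\Pi w\|>\kappa\|w\|$. Then $\Phi^{-1}(W)$ is null.

**Corollary 2.** Consider a $C^1$ vector field on an open subset of $\mathbb R^n$. The points whose orbit converges to an equilibrium with a positive eigenvalue form a null set.

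*Proof.* Apply Lemma 2 at each such equilibrium, with $\Psi$ the time-one map and $\kappa=1/2$. The interiors of countably many of the balls cover all these equilibria. An orbit converging to one of them lies in one of the corresponding sets $W$ at some integer time $k$. Take $\Phi$ to be the time-$k$ map, which is a local diffeomorphism. ∎

We use two classical facts; see [AMA05].

*The Łojasiewicz inequality.* Let $\psi$ be analytic on an analytic submanifold of $\mathbb R^n$. Near any point $z$ there is $\theta\in[1/2,1)$ such that $|\psi-\psi(z)|^\theta$ is at most a constant times the norm of the Riemannian gradient of $\psi$.

*The length argument.* Let a curve $x(t)$ have a limit point $z$, and let $V(t)\downarrow0$. Suppose that for large $t$, whenever $x(t)$ is near $z$, some $\xi(t)\ge0$ satisfies
$$\xi^2\le-C\dot V,\qquad V^\theta\le C\xi,\qquad\|\dot x\|\le C\xi.\tag{11}$$
Then $\|\dot x\|\le-C'\frac d{dt}V^{1-\theta}$ at those times. So the curve eventually stays near $z$ and has finite length. The same holds for sequences, with differences in place of derivatives, by concavity of $V\mapsto V^{1-\theta}$.

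A leaf may be singular where it meets $\mathcal M$. There we use the following substitute, proved in Appendix A.2.

**Lemma 3.** Let $N_v\subset\mathcal D$, and let $B$ be a closed ball. There is $b\in(0,1/2]$ such that the following hold on $N_v\cap B$.

- **(i)** $h^{1-b}\le C\|g\|$ whenever $h$ is small enough.
- **(ii)** For each $f_\infty\in\mathbb R$ there is $\theta\in[1/2,1)$ such that $|f-f_\infty|^\theta\le C\|\operatorname{grad}f\|+h^{b/4}$ whenever $h$ and $|f-f_\infty|$ are small enough.

### 4.2 Proof of Theorem 1

**Step 1: Almost every leaf is smooth.** By Sard's theorem, the critical values of $\nu$ form a null subset of the unit sphere. (There are none if $m=1$.) Since $\nu$ is a submersion on $\mathcal R\setminus\mathcal M$, their preimage in that set is null. The set $\mathcal R\setminus\mathcal M$ has full measure. We may therefore assume that $x_0$ belongs to it and that $N_v\subset\mathcal D$, where $v=\nu(x_0)$. Let $B$ be a closed ball containing the trajectory.

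**Step 2: The case $\tau<\infty$.** By (4), the trajectory lies in the compact set
$$K=\{x\in B:\ F(x)\in[e^{-\tau},1]\,F(x_0)\}\subset N_v.$$
The orbit of $X$ from $x_0$ meets no zero of $X$, so it traces an initial part of the trajectory. It therefore stays in $K$ and exists for all time.

Let $z\in K$ be a limit point of this orbit. Along the orbit, $\dot h=-\|g\|^2$ and $\|X\|\le C\|g\|$. The Łojasiewicz inequality for $h$ on $N_v$ gives (11) with $V=h-h(z)$ and $\xi=\|g\|$. So the orbit has finite length and converges to $z$.

It follows that $X(z)=0$, so $z\notin\mathcal R$ and the orbit traces the whole trajectory. By Lemma 1 and Corollary 2, applied to $X$ on $\mathcal D$, the point $z$ is a trap unless $x_0$ lies in a null set.

**Step 3: The case $\tau=\infty$.** Now $h(x(t))=e^{-t}h(x_0)$. By (7) and Lemma 3(i), $\|J^\dagger F\|\le Ch^b$ for large $t$. Hence
$$\tfrac d{dt}f(x(t))=-\eta\|\operatorname{grad}f\|^2+O(h^b).$$
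The error term is integrable and $f$ is bounded on $B$, so $f(x(t))$ has a limit $f_\infty$. Put
$$V=f-f_\infty+h^{b/2},\qquad\xi=\|\operatorname{grad}f\|+h^{b/4}.$$
For large $t$,
$$\dot V=-\eta\|\operatorname{grad}f\|^2-\tfrac b2h^{b/2}+O(h^b)\le-c\,\xi^2,$$
and so $V\downarrow0$. Also $\|\dot x\|\le C\xi$, and Lemma 3(ii) gives $V^\theta\le C\xi$. Thus (11) holds and the trajectory has finite length.

Its limit $z$ is feasible by (4). The integral in (b) is finite because $\eta\|\operatorname{grad}f\|\le\|\dot x\|$.

If $z\in\mathcal R$, then $\Delta(z)=0$, so $z$ is stationary. By (5), a negative eigenvalue of $\operatorname{Hess}f(z)$ gives a positive eigenvalue of $\mathsf D\Delta(z)$. Corollary 2 excludes this for almost every $x_0$.

**Step 4: Strict traps capture open sets.** Let $z$ be a strict trap and $v=\nu(z)$. Scale $\lambda$ so that $\langle\lambda,v\rangle=1$. For $\rho>0$, define
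$$\psi=\tfrac12\langle\lambda,F\rangle^2+\tfrac\rho2\|(I-vv^\top)F\|^2.$$
Then $\psi(z)>0$, $\nabla\psi(z)=0$, and
$$\nabla^2\psi(z)=h(z)H_\lambda(z)+\rho\,J(z)^\top(I-vv^\top)J(z).$$
The last matrix is positive semidefinite. Its kernel is $\ker J(z)$, because $v\notin\operatorname{range}J(z)$. So $\nabla^2\psi(z)\succ0$ for large $\rho$, and $z$ is a strict local minimizer of $\psi$.

By (4), $\psi(x(t))=e^{-2t}\psi(x_0)$. A trajectory that starts near $z$ is therefore confined to a small ball on which $\psi\ge\psi(z)$. This forces $\tau\le\frac12\log(\psi(x_0)/\psi(z))$. ∎

## 5 Proof of Theorem 2

Write $\Psi_\alpha(x)=x+\alpha\Delta(x)$ and $\Psi=\Psi_1$. We first prove two lemmas on the undamped map. The first combines the quadratic closeness observed in [BM18] with the usual exact penalty function.

**Lemma 4.** If $\varepsilon_\star$ is small enough, then $\Psi(\mathcal M_\varepsilon)\subset\mathcal M_\varepsilon$. Every orbit in $\mathcal M_\varepsilon$ satisfies the bound on the sum in Theorem 2(a) and converges to a stationary point.

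*Proof.* By compactness, $\mathcal M_{\varepsilon_0}\subset\mathcal R$ for some $\varepsilon_0>0$. Take $\varepsilon_\star\le\min(\varepsilon_0,1)$. There is $C_1$, depending only on $f$ and $F$, such that on $\mathcal M_\varepsilon$,
$$\|\Delta\|^2\le\eta^2\|\operatorname{grad}f\|^2+C_1\|F\|^2,\qquad\|F\circ\Psi\|\le C_1\|\Delta\|^2,$$
$$f\circ\Psi\le f-\eta\|\operatorname{grad}f\|^2+C_1\|F\|+C_1\|\Delta\|^2.$$
The last two bounds follow from Taylor's theorem. Since $\eta\le\varepsilon$, we get $\|\Delta\|=O(\varepsilon)$ and $\|F\circ\Psi\|=O(\varepsilon^2)\le\varepsilon$.

Let $\phi=f+(C_1+2)\|F\|$. For small $\varepsilon_\star$, the three bounds give
$$\phi\circ\Psi\le\phi-\tfrac\eta2\|\operatorname{grad}f\|^2-\|F\|.$$
Summing proves the stated bound, and shows that any limit point $z$ is stationary.

Near $z$ we have $\operatorname{dist}(x,\mathcal M)\le C\|F(x)\|$. Applying the Łojasiewicz inequality for $f|_{\mathcal M}$ at the point of $\mathcal M$ nearest to $x$ gives
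$$|\phi-f(z)|^\theta\le C\xi,\qquad\xi=\|\operatorname{grad}f\|+\|F\|^{1/2}.$$
So the discrete form of (11) holds with $V=\phi-f(z)$, and the orbit converges. ∎

By (5), $\mathsf D\Psi$ is singular at every stationary point, and it may be singular everywhere. The usual saddle avoidance argument therefore does not apply. Instead we show that $\Psi$ does not collapse tangent directions.

**Lemma 5.** If $\varepsilon_\star$ is small enough, the orbit of almost every point of $\mathcal M_\varepsilon$ converges to a second-order stationary point.

*Proof.* On $\mathcal M_\varepsilon$ we have $\mathsf D\Psi(x)=\mathsf P_x+O(\varepsilon)$ and $\|\Psi(x)-x\|=O(\varepsilon)$. So we may assume
$$\|\mathsf D\Psi(x)-\mathsf P_x\|\le\tfrac1{20},\qquad\|\mathsf P_{\Psi(x)}-\mathsf P_x\|\le\tfrac1{20}.\tag{12}$$
Define the cone $\mathcal C_x=\{w:\|\mathsf P_x^\perp w\|\le\|w\|/2\}$. For a unit vector $w\in\mathcal C_x$, (12) gives
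$$\|\mathsf D\Psi(x)w\|\ge0.8,\qquad\|\mathsf P^\perp_{\Psi(x)}\mathsf D\Psi(x)w\|\le0.1.$$
Thus $\mathsf D\Psi(x)$ maps nonzero vectors of $\mathcal C_x$ to nonzero vectors of $\mathcal C_{\Psi(x)}$. Starting from $\ker J(y)$, we find that the range of $\mathsf D\Psi^k(y)$ contains an $(n-m)$-dimensional subspace of $\mathcal C_{\Psi^k(y)}$.

Let $z$ be stationary but not second-order stationary. By (5), the projection $\Pi$ of Lemma 2 is nonzero, and $\dim\ker\mathsf D\Psi(z)\ge m$. Any $(n-m)$-dimensional subspace $U\subset\mathcal C_z$ meets this kernel trivially, so the two span $\mathbb R^n$. Since $\Pi$ vanishes on the kernel, $\Pi|_U\neq0$.

By compactness of the Grassmannian, there is $\kappa>0$ such that $\|\Pi|_U\|>\kappa$ for all $x$ near $z$ and all $(n-m)$-dimensional subspaces $U\subset\mathcal C_x$. Lemma 2 therefore applies to $\Phi=\Psi^k$ on $\{\|F\|<\varepsilon\}$, for every $k$. We conclude by the countable covering used for Corollary 2, noting that $\{\|F\|=\varepsilon\}$ is null. ∎

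*Proof of Theorem 2 and Corollary 1.* Let $\mathcal G$ be the set of $x_0\in\mathcal R$ whose trajectory reaches $\{\|F\|<\varepsilon\}$. This set is open. All trajectories are bounded, by (4) and Assumption 2. So Theorem 1 shows that $\mathcal G$ contains almost every point of $\Omega$.

The damped iteration is Euler's method for (3). Hence each point of $\mathcal G$ has a neighborhood from which, for all small $\alpha$, the iterates reach $\mathcal M_\varepsilon$ without leaving a fixed compact subset of $\mathcal R$. On that subset,
$$\|F\circ\Psi_\alpha\|\le(1-\alpha)\|F\|+C\alpha^2.$$
This gives (10) when $\|F\|>\varepsilon$ and $\alpha\le\varepsilon/(2C)$. A finite cover of $K$ and Lemma 4 prove (a).

For (b), take $\alpha\le1/2$. At a point of $\mathcal M$, (12) shows that $\mathsf D\Psi_\alpha$ is within $\alpha/20$ of $I-\alpha\mathsf P^\perp$, so it is invertible. The function $(\det JJ^\top)^{2n}\det\mathsf D\Psi_\alpha$ extends analytically to $\mathbb R^n$, and we have just seen that it is not identically zero.

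So $\Psi_\alpha$ is a local diffeomorphism off a null set, and preimages of null sets under $\Psi_\alpha$ are null. Almost no $x_0$ is therefore carried by damped steps into the exceptional set of Lemma 5. This proves (b).

This argument holds for every $\alpha\le1/2$, in particular for the countably many values $2^{-j}$. Together with (a), it proves Corollary 1. ∎

## 6 Proof of Theorem 3

### 6.1 Gaussian structure

Write $r=m-1$, $q=n-m$ and $p=(F_1,\dots,F_r)$. For $x\in\mathbb S$, let
$$\Gamma(x)=\nabla p(x)(I-xx^\top),\qquad\sigma(x)=\sigma_{\min}(\Gamma(x)).$$
Let $\hat J$ be $\Gamma$ with the row $x^\top$ appended. Its singular values are those of $\Gamma$ together with 1. By Euler's identity,
$$J=\begin{pmatrix}I&d\cdot p\\0&2\end{pmatrix}\hat J,$$
so $J$ and $\hat J$ have the same kernel.

The standard net bound on the operator norm of a Gaussian tensor gives a constant $L=L(d)\ge1$ and an event $\mathcal E$ of probability at least $1-e^{-n}$. On $\mathcal E$, the map $F$ and its first three derivatives have norm at most $L$ on the ball of radius 2. In particular, $\sigma_{\min}(J)\ge c\,\sigma$ on $\mathbb S$, with $c=c(d)$.

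Fix $x\in\mathbb S$. By rotation invariance we may take $x=e_1$. The following three objects then involve disjoint sets of coefficients, so they are independent:

- the value $p(x)\sim N(0,I_r/n)$;
- the matrix $\Gamma(x)$, which on $x^\perp$ has independent $N(0,d/n)$ entries;
- the restrictions of the $\nabla^2F_i(x)$ to $x^\perp$, for $i\le r$, which are independent GOE matrices multiplied by $\sqrt{d(d-1)/n}$.

Here a GOE matrix has off-diagonal variance 1 and diagonal variance 2.

### 6.2 Absence of traps

**Lemma 6.** Let $q\ge A\sqrt{n\log n}$ with $A$ large. With probability at least $1-2e^{-n}$, for all $x\in\mathbb S$ and all unit $\lambda\in\mathbb R^r$, the form $\sum_{i\le r}\lambda_i\nabla^2F_i(x)$ takes a negative value on $\ker J(x)$.

*Proof.* A large $A$ forces $n$ and $q$ to be large. Let $\ell=\lceil q/10\rceil$. We establish two properties at a fixed pair $(x',\lambda')$.

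First, given $\Gamma(x')$, the form on $\ker J(x')$ is a scaled $q\times q$ GOE matrix. Its empirical spectral measure satisfies a large deviation principle at speed $q^2$, whose good rate function vanishes only at the semicircle law [BG97]. So, except with probability $e^{-cq^2}$, there is an $\ell$-dimensional subspace $U\subset\ker J(x')$ on which the form is at most $-n^{-1/2}\|u\|^2$.

Second, except with probability $2^nn^{-q\ell}$, fewer than $\ell$ singular values of $\Gamma(x')$ are below $n^{-2}$. To see this, suppose there are $\ell$ such values. In a basis matrix for the corresponding left singular subspace, choose a set $\mathcal I$ of $\ell$ rows whose minor has the largest modulus. By Cramer's rule, the subspace has a basis that is the identity on $\mathcal I$ and has all entries in $[-1,1]$.

Each row of $\Gamma(x')$ indexed by $\mathcal I$ is then within $n^{-3/2}$ of the span of the rows outside $\mathcal I$. Given those other rows, these $\ell$ events are independent, and each has probability at most $n^{-q}$. There are at most $2^n$ choices of $\mathcal I$, which gives the second property.

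Take an $n^{-3}$-net of pairs, of size at most $(3n^3)^{2n}$. For large $A$, both properties hold on the whole net with probability at least $1-e^{-n}$. Assume this and $\mathcal E$.

Given $(x,\lambda)$, choose a nearby net point $(x',\lambda')$. Let $U'$ be spanned by the right singular vectors of $\hat J(x')$ with singular value at least $n^{-2}$. Then $U\perp U'$ and $\dim U+\dim U'>m$. So $\ker\hat J(x)$ contains a unit vector $u+w$ with $u\in U$ and $w\in U'$. We have
$$n^{-2}\|w\|\le\|\hat J(x')(u+w)\|\le Cn^{-3},$$
so $\|w\|\le C/n$. The form at $(x,\lambda)$, evaluated on $u+w$, is at most $-n^{-1/2}\|u\|^2+C/n<0$. ∎

*Proof of Theorem 3(a).* Suppose $z$ is a trap with $\|z\|\le1$ and multiplier $(\lambda,\lambda_m)$. Then $z\neq0$, because $J(0)=0$ and $m\ge2$. Euler's identity gives $d\langle\lambda,p(z)\rangle+2\lambda_m\|z\|^2=0$. Therefore
$$0<\langle(\lambda,\lambda_m),F(z)\rangle=\lambda_m\big[(1-2/d)\|z\|^2-1\big],$$
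which forces $\lambda_m<0$. By Lemma 6 and homogeneity, the form $\sum_{i\le r}\lambda_i\nabla^2F_i(z)+2\lambda_mI$ takes a negative value on $\ker J(z)$. This is a contradiction.

So the closed unit ball $\{F_m\le0\}$ contains no trap, and hence lies in $\Omega$.

The sets $\mathcal M_\varepsilon$ are compact because of $F_m$. Almost surely $\mathcal R\neq\emptyset$. Almost surely $\mathcal M\subset\mathcal R$ as well, by parametric transversality, since $p(x)$ is a surjective linear function of the coefficients for each $x\in\mathbb S$. Finally, $\mathcal M\neq\emptyset$ by Theorem 1. ∎

### 6.3 The iterates stay well conditioned

The proof of part (b) compares two exponential rates. The set where $\sigma\le s$ has measure about $C^ns^q$. The flow concentrates measure by a factor $C^n$ that does not depend on $s$, because the level sets of $p$ have small mean curvature apart from a term of favorable sign. We work on $\mathcal E$. By (4), the flow $\varphi_t$ of (3) preserves $\mathbb S$.

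**Step 1: The Jacobian of the flow.** Let $\omega=\det(\Gamma\Gamma^\top)^{1/2}$. Differentiating $p\circ\varphi_t=e^{-t}p$ shows that $\mathsf D\varphi_t$ maps $\ker J(x_0)$ onto $\ker J(x(t))$. It also shows that the induced map between the orthogonal complements, within the tangent spaces of $\mathbb S$, scales volume by $e^{-rt}\omega(x_0)/\omega(x(t))$. On the kernels, volume grows at the logarithmic rate $\operatorname{tr}(\mathsf P\,\mathsf D\Delta)$. Hence the Jacobian determinant on $\mathbb S$ is
$$\operatorname{Jac}\varphi_t(x_0)=e^{-rt}\,\frac{\omega(x_0)}{\omega(x(t))}\,\exp\int_0^t\operatorname{tr}(\mathsf P\,\mathsf D\Delta).\tag{13}$$

Write $\Delta=-\eta\nabla f-\nabla p^\top y-\mu x$. On $\mathbb S$, the conditions $\langle x,\Delta\rangle=0$ and $\Gamma\Delta=-p$ give
$$\mu=-\eta\langle x,\nabla f\rangle-d\langle y,p\rangle,\qquad y=(\Gamma\Gamma^\top)^{-1}(p-\eta\Gamma\nabla f).$$
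Define $\beta(x)\in\mathbb R^r$ by $\beta_i=\operatorname{tr}(\mathsf P\nabla^2F_i)$. Since $\mathsf P\nabla p^\top=0$ and $\mathsf Px=0$,
$$\operatorname{tr}(\mathsf P\,\mathsf D\Delta)=-\eta\operatorname{tr}(\mathsf P\nabla^2f)+q\eta\langle x,\nabla f\rangle+qd\,\langle y,p\rangle-\langle y,\beta\rangle.$$
The third term can be very large near singular points, but it is bounded below:
$$\langle y,p\rangle=\|\Gamma^\dagger p\|^2-\eta\langle\Gamma^\dagger p,\nabla f\rangle\ge-\eta^2/4.$$
As $\eta\le1/(4d+8)$, we obtain
$$\operatorname{tr}(\mathsf P\,\mathsf D\Delta)\ge-q/4-\|y\|\,\|\beta\|.\tag{14}$$

**Step 2: Bad points are rare.** Let $s\in(0,\delta/8]$, to be chosen later. Define
$$\mathcal B_t=\big\{x\in\mathbb S:\ \|p\|\le Le^{-t},\ \text{ and either }\ \sigma\le2se^{-t/4}\ \text{ or }\ \|\beta\|\ge n^{3/4}\big\}.$$
For $j\le n$, bounding the Gaussian density by its maximum gives
$$\mathbb P\big(\|N(0,I_j/n)\|\le u\big)\le e^{n/2}u^j.$$

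Fix $x$ and $u\le1$. If $\sigma(x)\le u$ and $\|\Gamma(x)\|\le L$, then $\|\Gamma(x)^\top\lambda\|\le2u$ for some $\lambda$ in a $(u/L)$-net of the unit sphere of $\mathbb R^r$. This event has probability at most
$$(3L/u)^r\,e^{n/2}(2u)^{n-1}\le C^nu^q.$$
Given $\Gamma(x)$, the $\beta_i$ are independent centered Gaussians of variance at most $2d^2$. So $\mathbb P(\|\beta\|\ge n^{3/4})\le e^{-cn^{3/2}}$ for large $n$. Both events are independent of $p(x)$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\pi(\mathcal B_t)\big]\le C^ne^{-rt}\big(s^qe^{-qt/4}+e^{-cn^{3/2}}\big),\tag{15}$$
where $C$ and $c$ depend only on $d$.

Let $\mathbb S_0=\{x\in\mathbb S:\sigma\ge\delta/4,\ \|\beta\|\le n^{3/4}\}$. The least singular value of a standard Gaussian $r\times(n-1)$ matrix is below $\sqrt{n-1}-\sqrt r-u$ with probability at most $e^{-u^2/2}$ [DS01]. Since $\sqrt{n-1}-\sqrt r\ge\delta\sqrt n/2$,
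$$\mathbb E\,\pi(\mathbb S\setminus\mathbb S_0)\le e^{-\delta^2n/32}+e^{-cn^{3/2}}.\tag{16}$$

**Step 3: Few trajectories meet bad points.** Fix $T$, and let $n$ be large in terms of $(d,s,T)$. For $x_0\in\mathbb S_0$, let $\zeta$ be the first time at which
$$\sigma(x(t))\le se^{-t/4}\qquad\text{or}\qquad\|\beta(x(t))\|\ge2n^{3/4}.$$
The trajectory exists up to time $\min(\zeta,T)$. Until then, $\|\dot x\|$, $\|y\|$ and $\|\mathsf D\mathsf P\|$ are bounded independently of $n$.

It follows that over a time interval of length $1/n$, the value of $\sigma$ changes by $O(1/n)$. Likewise $\beta$ changes by $O(1)$, since $\langle\lambda,\beta\rangle$, for a unit vector $\lambda$, is the trace of a matrix that moves at bounded speed in operator norm. Hence, if $\zeta\le T$, then $\zeta>1/n$ and $x(t)\in\mathcal B_t$ throughout $[\zeta-1/n,\zeta]$.

For $t\le\min(\zeta,T)$ we also have $\int_0^t\|y\|\|\beta\|=O(n^{3/4})\le n$. By (13) and (14),
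$$\operatorname{Jac}\varphi_t(x_0)\ge\Big(\frac\delta{4eL}\Big)^ne^{-rt-qt/4}.$$
The map $\varphi_t$ is injective. Fubini's theorem and a change of variables now give
$$\begin{aligned}\pi\{x_0\in\mathbb S_0:\zeta\le T\}&\le n\int_0^T\pi\{x_0\in\mathbb S_0:\ t\le\zeta,\ \varphi_t(x_0)\in\mathcal B_t\}\,dt\\&\le n\Big(\frac{4eL}\delta\Big)^n\int_0^Te^{rt+qt/4}\,\pi(\mathcal B_t)\,dt\ =:\ Z.\end{aligned}$$
Neither $Z$ nor $\mathbb S_0$ depends on $f$. By (15) and $q\ge\delta n$,
$$\mathbb E[\mathbf 1_{\mathcal E}Z]\le nT\,(C/\delta)^n\big(s^{\delta n}+e^{nT-cn^{3/2}}\big).$$
Choose $s$ so that $(C/\delta)s^\delta\le1/e$. This choice depends on $d$ and $\delta$, but not on $T$.

Now apply Markov's inequality to this bound and to (16). With probability at least $1-e^{-cn}$, for every admissible $f$ and all $x_0$ outside a set of measure at most $e^{-cn}$,
$$\sigma(x(t))\ge se^{-t/4}\qquad\text{for all }t\le T.\tag{17}$$

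**Step 4: Return to the iterates.** Under (17), $\|J^\dagger F\|=\|\Gamma^\dagger p\|\le(L/s)e^{-3t/4}$. The function $f$ varies by at most 2 on $\mathbb S$, so
$$\eta\int_0^T\|\operatorname{grad}f\|^2\,dt\le2+\frac{4L}{3s}.$$
For large $T$, some $t_\star\in[T/2,T]$ therefore has $\|\operatorname{grad}f(x(t_\star))\|\le\varepsilon/2$. At that time,
$$\|F\|/\sigma_{\min}(J)^2\le Cs^{-2}e^{-T/4}.$$

We use the following form of Kantorovich's criterion. Suppose that $\|x\|\le3/2$, $\sigma_{\min}(J(x))=a$ and $\|F(x)\|\le a^2/(8L)$. Within distance $a/(2L)$ of $x$, a Newton step has length at most $2\|F\|/a$ and leaves a residual of at most $2L\|F\|^2/a^2$. So Newton's iteration from $x$ converges quadratically to a zero within distance $3\|F(x)\|/a$.

Fix $T$ so large that, at $x(t_\star)$, the residual condition holds with a factor of 2 to spare and this distance is at most $\varepsilon/2$.

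By (17), the trajectory on $[0,T]$ has a tubular neighborhood on which $\sigma_{\min}(J)\ge\gamma$, and on which $\Delta$ and $\operatorname{grad}f$ are bounded and Lipschitz. Its radius and all these constants are independent of $n$. The error bound for Euler's method gives $\|x_k-x(k\alpha)\|\le C\alpha$ for small $\alpha$ and $k\le T/\alpha$, with $C$ independent of $n$. Taking $\bar\alpha$ small and $k=\lfloor t_\star/\alpha\rfloor$ finishes the proof. ∎

## 7 Examples

**Example 1 (The classical failures).** Powell's system [Pow70] is
$$F(x)=\Big(x_1,\ \frac{10x_1}{x_1+0.1}+2x_2^2\Big).$$
Newton's method with exact line search can stall on the half-line $x_2=0$, $x_1>0$. There, $\lambda=(-(x_1+0.1)^{-2},1)$ gives $\langle\lambda,F\rangle=10x_1^2/(x_1+0.1)^2>0$ and $H_\lambda=4$ on the kernel. These points are strict traps.

With squared slacks, the constraints of Wächter and Biegler [WB00] read
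$$F=(u^2-s_1^2-1,\ u-s_2^2-1/2).$$
At $(u,0,0)$ with $u<0$, take $\lambda=(-1,2u)$. Then $\langle\lambda,F\rangle=u^2-u+1>0$, and $H_\lambda=\operatorname{diag}(2,-4u)$ on the kernel. These points are strict traps as well.

The constraint $\|x\|^2-1$ of the eigenvalue problem has no trap. At its only singular point, the origin, $\lambda F>0$ forces $H_\lambda\prec0$.

**Example 2 (Convex programs).** Consider minimizing $f(u)$ subject to $c(u)\le0$, where $f$ and $c_1,\dots,c_m$ are convex and analytic. Assume that the feasible set is bounded and contains a point $u^\circ$ with $c(u^\circ)<0$. Put $F_i(u,s)=c_i(u)+s_i^2$; see [DW23] for this formulation. Every $\mathcal M_\varepsilon$ is compact, by convexity.

*From almost every $(u_0,s_0)$, the flow converges to a global minimizer, even if the active gradients there are linearly dependent.*

*Proof.* At a trap, $\lambda_is_i=0$ for all $i$. If $\lambda_i\ne0$, then the coordinate direction $s_i$ lies in $\ker J$, and $H_\lambda$ equals $2\lambda_i$ on it. Thus $\lambda\ge0$, and $u$ minimizes the convex function $\langle\lambda,c\rangle$. Then
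$$\langle\lambda,F\rangle=\langle\lambda,c(u)\rangle\le\langle\lambda,c(u^\circ)\rangle\le0.$$
So there are no traps. By Theorem 1, almost every trajectory has finite length and a feasible limit $(\bar u,\bar s)$. We may assume that all $s_i(0)\ne0$.

The flow has the form $\dot u=-\eta\nabla f-\nabla c^\top y$ and $\dot s_i=-2y_is_i$. Hence
$$\Lambda_i(t):=\int_0^ty_i=\tfrac12\log\frac{s_i(0)}{s_i(t)}$$
is bounded below, and it is bounded if $\bar s_i\neq0$. Let $\Theta(t)=\max_{t'\le t}(t'+\|\Lambda(t')\|)$. The matrix $\nabla c(u(t))$ has bounded variation, so integration by parts gives
$$\eta t\,\nabla f(\bar u)+\nabla c(\bar u)^\top\Lambda(t)=o(\Theta(t)).$$
Divide by $\Theta$ along times $t_j\to\infty$ with $\Theta(t_j)=t_j+\|\Lambda(t_j)\|$, and pass to a subsequence. We obtain a nonzero pair $(\mu_0,\mu)\ge0$ with
$$\mu_0\nabla f(\bar u)+\nabla c(\bar u)^\top\mu=0,\qquad\langle\mu,c(\bar u)\rangle=0.$$
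The existence of $u^\circ$ rules out $\mu_0=0$. So $\bar u$ satisfies the KKT conditions and is optimal. ∎

Suppose in addition that the active gradients are independent at every feasible point. Then Assumption 2 holds. Testing the slack directions shows that second-order stationary points have nonnegative KKT multipliers. So the algorithm of Corollary 1 also converges to a global minimizer from almost every start.

**Example 3 (Low-rank semidefinite programs).** Consider
$$\min\{\langle A_0,Z\rangle:\ \langle A_i,Z\rangle=b_i\ (1\le i\le m),\ Z\succeq0\},$$
with a nonempty bounded feasible set. Following Burer and Monteiro, substitute $Z=YY^\top$, where $Y$ has $r$ columns and $r(r+1)/2>m$.

*For almost all such data $(A_0,\dots,A_m,b)$, the algorithm of Corollary 1 converges from almost every $Y_0$ to a matrix $Y$ for which $YY^\top$ is optimal.*

The rank argument below is that of [BVB16, Cif21]. The new point is that SQP needs no feasible start, no retraction, and no regularity along its path.

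*Proof.* Symmetric matrices of nullity at least $r$ have codimension at least $r(r+1)/2>m$. So, generically, no nonzero $S\in\operatorname{span}(A_0,\dots,A_m)$ has such nullity.

Let $S\neq0$ lie in this span. Suppose that $SY=0$ and that $\langle U,SU\rangle\ge0$ for all $U\in\ker J(Y)$. Then $Yw=0$ for some $w\neq0$. Every matrix $U=uw^\top$ lies in $\ker J(Y)$, and so $S\succeq0$.

At a trap, apply this to $S=\sum_{i\ge1}\lambda_iA_i$. For any feasible $Z$ it gives $\langle\lambda,F(Y)\rangle=-\langle S,Z\rangle\le0$. So there are no traps.

At a second-order stationary point, apply it to $S=A_0-\sum_{i\ge1}\mu_iA_i$. Then $S\succeq0$ and $SY=0$, which certifies optimality.

It remains to check Assumption 2. The sets $\mathcal M_\varepsilon$ are compact because the feasible set is bounded. We have $\mathcal M\ne\emptyset$ because every extreme point has a rank $r'$ with $r'(r'+1)/2\le m$ [Pat98]. Finally, $\mathcal M\subset\mathcal R$ for almost every $b$, by Sard's theorem. ∎

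## 8 Conclusion

Far from the constraint manifold, the rank assumption in the analysis of SQP can be replaced by the absence of traps. This second-order condition is nearly necessary for the flow, and it holds for broad classes of problems.

The results have three limitations. Theorem 2 gives no explicit bound on $\bar\alpha$, which may depend on the initial point. It does not cover a line search that tries the full step at every iteration. The constants in our proof of Theorem 3(b) are independent of the dimension, but they grow at least exponentially in $1/\delta$ and $1/\varepsilon$.

## A Proof of technical results

### A.1 Proof of Lemma 2

Let $A=\mathsf D\Psi(z)$. Choose $1<a_1<a_2$ and a norm $|\cdot|$ such that $|Aw|\le a_1|w|$ on $\ker\Pi$ and $|Aw|\ge a_2|w|$ on $\operatorname{range}\Pi$. Choose $\kappa'>0$ so small that the cone
$$\mathcal K=\{w:\ |\Pi w|\ge\kappa'|w-\Pi w|\}$$
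contains every $w$ with $\|\Pi w\|>\kappa\|w\|$.

Let $x,x'\in B$ with $w=x-x'\in\mathcal K$, and put $w_+=\Psi(x)-\Psi(x')$. As the radius of $B$ tends to zero, $w_+=Aw+o(|\Pi w|)$ uniformly. So, for small $B$,
$$|\Pi w_+|\ \ge\ \tfrac{a_1+a_2}2\,|\Pi w|\ \ge\ \kappa'|w_+-\Pi w_+|.$$
The difference therefore stays in $\mathcal K$ and grows geometrically while both orbits remain in $B$. Hence no two distinct points of $W$ differ by a vector in $\mathcal K$.

Let $y\in\Phi^{-1}(W)$, and choose $u$ so that $w=\mathsf D\Phi(y)u$ satisfies $\|\Pi w\|>\kappa\|w\|$. If $y'$ and $y'+tu$ are distinct points near $y$, then
$$\Phi(y'+tu)-\Phi(y')=t\,(w+o(1))$$
is a nonzero vector of $\mathcal K$. So, near $y$, each line parallel to $u$ meets $\Phi^{-1}(W)$ at most once. This set is measurable because $W$ is closed. By Fubini's theorem it is locally null, and hence null. ∎

### A.2 Proof of Lemma 3

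We follow Kurdyka's method [Kur98]. All sets and functions below are globally subanalytic, since they are obtained by semialgebraic operations from analytic functions restricted to $B$. We use three standard facts about this class [DM96].

- A subset of $(0,\infty)$ either contains or is disjoint from some interval $(0,t_0)$.
- A family of nonempty sets has a selection within the class.
- A bounded curve $\chi(t)$ is, for small $t>0$, a convergent power series in $t^{1/j}$ for some integer $j\ge2$. In particular, $\|\chi'(t)\|\le Ct^{1/j-1}$.

**(i)** If $h$ is bounded away from zero on $N_v\cap B$, there is nothing to prove. Otherwise, for small $t$, let $\psi(t)$ be the infimum of $\|g\|$ over $N_v\cap B\cap\{h=t\}$. Select $\chi(t)$ in this set with $\|g(\chi(t))\|\le\psi(t)+t$. Differentiating $h(\chi(t))=t$ gives
$$1=\langle g,\chi'\rangle\le C(\psi(t)+t)\,t^{b-1},\qquad b=1/j.$$
Hence $\psi(t)\ge c\,t^{1-b}$ for small $t$.

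**(ii)** Restrict to the points where (i) holds. They lie in $\mathcal R$, because $g\ne0$ there. If $|f-f_\infty|^2<h^b\le1$, then $|f-f_\infty|^\theta\le h^{b/4}$ for every $\theta\ge1/2$. So it remains to treat the set $N'$ where $h^b\le|f-f_\infty|^2$.

We may assume that $|f-f_\infty|$ takes all small positive values on $N'$, since otherwise there is nothing to prove. Let $\psi(t)$ be the infimum of $\|\operatorname{grad}f\|$ over $N'\cap\{|f-f_\infty|=t\}$. Select $\chi(t)$ in this set with $\|\operatorname{grad}f(\chi(t))\|\le\psi(t)+t$.

By (7), $\chi'=\mathsf P\chi'+(h\circ\chi)'\,g/\|g\|^2$. Together with (i), this gives
$$1=|\langle\nabla f,\chi'\rangle|\le(\psi(t)+t)\,\|\chi'(t)\|+C\,|(h^b\circ\chi)'(t)|.$$
The function $h^b\circ\chi$ is a fractional power series bounded by $t^2$, so the last term is $O(t)$. Also $\|\chi'\|\le Ct^{-\theta}$ for some $\theta\in[1/2,1)$. Therefore $\psi(t)\ge c\,t^\theta$ for small $t$. ∎
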